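# Class-Complement Makes Contrastive Learning Bayes Consistent for Long-Tailed Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive losses for long-tailed data are usually justified by the geometry of their minimizers when each input has a single label. We ask whether these minimizers support optimal classification when classes may overlap. For supervised contrastive learning, with or without class-averaging, they need not. We construct long-tailed problems whose Bayes balanced accuracy is close to 1, while every linear probe on every global minimizer has accuracy close to 0, at every temperature. Adding one prototype per class to the batch, the class-complement of balanced contrastive learning, reverses this conclusion. For all atomless class distributions and any fixed batch composition, the logit-compensated prototype classifier has balanced regret $O(\kappa(\sqrt{\tau\log K}+\sqrt\Delta))$. Here $\tau$ is the temperature, $K$ the number of classes, $\Delta$ the excess loss over the best cosine embedding, and $\kappa$ an explicit function of the sampling weights. The rate $\sqrt{\tau\log K}$ is optimal among all linear probes. Reweighting the anchors makes the guarantee independent of the imbalance, and dimension of order $\log^2K$ then suffices for any fixed regret.

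## 1. Introduction

In long-tailed recognition, a model is trained on imbalanced data and tested with all classes weighted equally. A successful approach learns the representation by supervised contrastive learning (SCL) [2]. Zhu et al. [1] adapted SCL to this setting with two changes. *Class-averaging* gives all classes the same weight in the softmax denominator, and *class-complement* inserts a prototype of every class into each batch. They called the result balanced contrastive learning (BCL).

The theory of such losses asks whether the optimal features form a regular simplex. It assumes that the input determines the label. In that setting, however, any $K$ distinct points on the sphere allow perfect linear classification, so the geometry does not separate a good loss from a bad one by accuracy. The trade-off between head and tail classes appears when classes overlap. The question then becomes whether minimizing the loss makes the Bayes classifier for the balanced error linearly accessible.

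We show that the answer depends on class-complement. Without prototypes, the exponential in the softmax generates products of the features already learned for the head classes. If the tail classes are defined by such products, the loss sees no reason to represent them linearly. With prototypes, a small feature on the inputs can be paired with a large feature on the prototypes. This corrects a wrong decision to first order and disturbs the input–input similarities only to second order.

This paper makes three contributions.

- We prove that SCL can fail completely under linear probing, at every temperature, and that class-averaging does not repair it. At low temperature, one extra coordinate absorbs the whole effect of class-averaging.
- We prove a distribution-free calibration inequality for losses with class-complement. It holds for finite batches, uses an explicit classifier, and needs no realizability assumption.
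- We prove a matching lower bound in $\tau$ and $K$. We also show that the regret of BCL can grow with the imbalance, and we give anchor weights that remove this growth.

## 2. Related Work

**Long-tailed Recognition.** Menon et al. [8] showed that logit-adjusted cross-entropy is Fisher consistent for the balanced error when the logits are unrestricted. Quantitative statements of this kind, called calibration inequalities, go back to Zhang [9] and Bartlett et al. [10]. Their arguments optimize separately at each input. This is not possible for a contrastive loss, which couples all inputs through a bounded positive semidefinite kernel.

**Supervised Contrastive Learning.** For deterministic labels, Graf et al. [3] proved that the simplex is optimal on balanced data, and [4–6] study imbalanced data. We borrow from [4, 11] the idea of treating the loss as a convex function of the Gram kernel. The downstream bounds of [12–14] control a supervised loss or error by the contrastive loss, but do not compare it with the Bayes error.

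The closest guarantees are those of Lin and Mei [15], for approximate sufficiency, and Li et al. [16], for retrieval. Both measure the excess loss against *all* scoring functions. For cosine scores this includes an approximation error, which need not vanish as $\tau\to0$. We measure it against the best cosine embedding and obtain a linear classifier. Linear-probe guarantees are known for the spectral loss [17], and failures are known for self-supervised losses with disjoint augmentations [18]. In our counterexample the labels are observed and the minimizer is unique up to isometry.

**Contrastive Learning for Long-tailed Recognition.** Learnable class centers appear in PaCo [19], and ProCo [20] analyzes a von Mises–Fisher feature model. Jeong et al. [7] showed that the simplex is not optimal for BCL on imbalanced data, contrary to Theorem 3 of [1]. They restored it by weighting the anchor classes equally, and our anchor weights adapt that idea. We do not use the simplex claim of [1].

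## 3. Method

### 3.1. Preliminaries

Let $P_1,\dots,P_K$, with $K\ge2$, be atomless class-conditional distributions on a standard Borel space $\mathcal X$. They may overlap arbitrarily. The training prior is $\pi$, and its imbalance factor is $\rho=\max_j\pi_j/\min_j\pi_j$. A classifier $\hat y$ has balanced accuracy and regret

$$\mathrm{Acc}(\hat y)=\frac1K\sum_jP_j(\hat y=j),\qquad \mathrm{Reg}(\hat y)=\mathrm{Acc}^*-\mathrm{Acc}(\hat y),$$

where $\mathrm{Acc}^*$ is the maximum over all measurable classifiers. We write $\beta=1/\tau$ and $\varepsilon=\tau\log K$, and we write $R[\phi]$ for $\int\phi\,dR$.

**Embeddings.** Put $\mathcal X^+=\mathcal X\sqcup\{c_1,\dots,c_K\}$. An embedding is a measurable map $f$ from $\mathcal X^+$ to the unit sphere of some $\mathbb R^h$. The vector $f(c_j)$ is the prototype of class $j$, and the kernel of $f$ is $k(x,x')=f(x)\cdot f(x')/\tau$. A *linear probe* takes the argmax of $K$ affine functions of $f(x)$, with ties going to the smallest index. Its decision regions are convex.

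**Batches.** Class $j$ enters a batch through a random probability measure $R_j$ with mean $(1-\omega_j)P_j+\omega_j\delta_{c_j}$. We call $\omega_j$ the *prototype weight*. We use three schemes.

- *Stratified batches.* $R_j$ is uniform on $n_j$ independent draws from $P_j$, so $\omega_j=0$. With class-complement, $c_j$ is included as well and $\omega_j=1/(n_j+1)$.
- *I.i.d. batches with class-complement.* We draw $n$ labelled samples from the training distribution. $R_j$ is uniform on $c_j$ and the $N_j$ samples of class $j$, so $\omega_j=\mathbb E[1/(N_j+1)]$.
- *Large batches.* $R_j$ equals its mean, with $\omega_j$ prescribed.

**Contrastive loss.** Fix positive probability vectors $a$ and $b$. Independently of the batch, draw an anchor by $y\sim a$ and $x\sim P_y$. Define

$$\mathcal L(k)=\mathbb E\big[-R_y[k(x,\cdot)]+\log Z(x)\big],\qquad Z(x)=\sum_jb_jR_j[e^{k(x,\cdot)}].\tag{1}$$

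SCL has $a=b=\pi$ and no prototypes. Class-averaging sets $b_j=1/K$. With $a=\pi$, $b_j=1/K$ and i.i.d. batches, $\mathcal L+\log K$ is the expected BCL loss [1, Eq. (9)] with one view per sample and freely learned prototypes.

Let $\mathcal L^*$ be the infimum of (1) over all embeddings at the given temperature, and put $\Delta(f)=\mathcal L(k)-\mathcal L^*$. Finally, put $H=\sum_ja_j\log(1/b_j)$. If $b=a$ or $b$ is uniform, then $H\le\log K$.

### 3.2. Analysis

**Failure without prototypes.** The first result shows that exact minimization of SCL gives no guarantee for linear probing.

**Theorem 1.** *For every $\delta>0$ there are class distributions with $\mathrm{Acc}^*\ge1-\delta$, a prior $\pi$ taking two values, and an integer $n_0$ with the following property. Let $a=\pi$, let $b$ be $\pi$ or uniform, and use no prototypes. Let the batches be large, or stratified with counts $n_j\ge n_0$ that depend only on $\pi_j$. Then for every $\tau>0$ the infimum $\mathcal L^*$ is attained, and every linear probe on every minimizer has balanced accuracy at most $\delta$.*

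*Proof.* Supplementary Material, Sec. B.

The minimizers in this example retain all information about the label, so only linear access is lost. A variant with $a$ and $b$ both uniform has $\mathrm{Acc}^*=1/40$ and linear accuracy at most $\delta$. Hence balancing the anchors does not help either.

**Effect of class-averaging.** The next result holds for all class distributions. It says that the losses with and without class-averaging have the same near-minimizers at low temperature, up to one coordinate.

**Theorem 2.** *Consider large batches with $a=\pi$ and any prototype weights. Let $\Delta$ and $\Delta'$ denote the excess losses for $b=\pi$ and for uniform $b$, in either order. Suppose that $\varepsilon\le1$ and $\theta:=4\sqrt\varepsilon\log\rho/\log K\le1$. There is a function $s:\mathcal X^+\to[-\sqrt\theta,\sqrt\theta]$ such that, for every embedding $f$, the map $f'=(\sqrt{1-\theta}\,f,\ s)$ satisfies*

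$$\Delta'(f')\le\Delta(f)+12\sqrt\varepsilon\,\log\rho .$$

*Proof.* Supplementary Material, Sec. C.

The map $f'$ takes values in the unit ball. Lemma 1 below moves it to the sphere at arbitrarily small cost.

**Consistency with prototypes.** Suppose now that every $\omega_j$ is positive. The expected softmax weight that an anchor $x$ gives to prototype $j$ is

$$q_j(x)=\mathbb E\big[b_jR_j(\{c_j\})\,e^{k(x,c_j)}/Z(x)\big],$$

where the expectation is over the batch. Define the *prototype classifier* by $\hat y_f(x)=\arg\max_jq_j(x)/(a_j\omega_j)$. It depends on $x$ only through $f(x)$. For stratified or large batches, $R_j(\{c_j\})=\omega_j$, so it is the linear probe

$$\hat y_f(x)=\arg\max_j\Big(f(x)\cdot f(c_j)/\tau+\log(b_j/a_j)\Big).\tag{2}$$

**Theorem 3.** *Let $\kappa=\max_j1/(Ka_j\omega_j)$. For all class distributions, all batch schemes with positive prototype weights, all $\tau>0$ and all embeddings $f$,*

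$$\mathrm{Reg}(\hat y_f)\le2\kappa\Big(\sqrt{2\tau H}+\sqrt{\Delta(f)}\Big).\tag{3}$$

*Proof.* Supplementary Material, Sec. D.

Thus $\hat y_f$ is Bayes consistent for the balanced error as $\tau\to0$ and $\Delta(f)\to0$. In particular, take the problem and the stratified batches of Theorem 1, and add one prototype per class. As $\tau\to0$, the linear accuracy of near-minimizers now tends to $\mathrm{Acc}^*\ge1-\delta$.

### 3.3. Consequences for Balanced Contrastive Learning

**Logit compensation.** For BCL, the offset in (2) is $-\log\pi_j$ up to a constant, which is the correction of [8]. If $b=a$, no offset is needed. So it is class-averaging that makes compensation necessary for the prototype classifier.

**Anchor weights and dimension.** For $a=\pi$, the constant $\kappa$ grows with the imbalance. The choice $a_j\propto1/\omega_j$ removes this dependence. It is implemented by multiplying the loss of each anchor in class $j$ by $a_j/\pi_j$.

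**Corollary 1.** *Use class-averaging, class-complement and $a_j\propto1/\omega_j$, with stratified or i.i.d. batches of $n$ samples. Fix a dimension $h\ge2$ and set $\tau=(h\log K)^{-1/3}$. Suppose that the loss of $f$ is within $\Delta_h$ of the infimum over $h$-dimensional embeddings. Then, for every prior $\pi$ and an absolute constant $C$,*

$$\mathrm{Reg}(\hat y_f)\le C\Big(1+\frac nK\Big)\bigg(\Big(\frac{\log^2K}{h}\Big)^{1/6}+\sqrt{\Delta_h}\bigg).$$

*Proof.* Supplementary Material, Sec. D.

A regular simplex requires $h\ge K-1$. For $n=O(K)$, the corollary needs only $h\gg\log^2K$.

## 4. Tightness

The temperature term in (3) cannot be improved by choosing a better linear classifier.

**Theorem 4.** *For each $\omega\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property. Let $K$ be a multiple of 6, let $\rho\ge1$, and suppose that $K^{-1/10}\le\tau\log K\le\varepsilon_0/\rho$. Consider large batches with $a=\pi$, uniform $b$ and all $\omega_j=\omega$. There is a problem with imbalance factor $\rho$ for which $\mathcal L^*$ is attained and every linear probe on every minimizer has*

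$$\mathrm{Reg}\ge c\sqrt{\rho\,\tau\log K}.$$

*Proof.* Supplementary Material, Sec. E.

When $a$ and $b$ are uniform, the large-batch loss does not depend on $\pi$. Theorem 3 and the case $\rho=1$ of Theorem 4 then show that the worst-case linear regret of its minimizers is $\Theta_\omega(\sqrt{\tau\log K})$ in the stated range, for every training prior. With the weights of BCL, an imbalance factor of order $1/(\tau\log K)$ can already cause constant regret.

## 5. Conclusion

We have studied supervised contrastive losses as surrogates for the balanced error. Without prototypes, their global minimizers can be useless for linear classification, even with class-averaging. With class-complement they are Bayes consistent, at an optimal rate in the temperature and the number of classes.

These are worst-case results about the expected loss of the contrastive branch, and (3) is not numerically informative at the temperatures used in benchmarks. The lower bound is proved for large batches only. For i.i.d. batches, the classifier in Theorem 3 need not be linear. With unweighted anchors, our bounds leave the dependence on imbalance between $\sqrt\rho$ and $\rho$.

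# Supplementary Material

## A. The Loss as a Function of the Kernel

Let $\mathcal K_t$ be the set of kernels $F(x)\cdot F(x')$, where $F$ is a measurable map from $\mathcal X^+$ to a finite-dimensional space with $\|F\|^2\le t$. We call the coordinates of $F$ the *features* of the kernel. Concatenating features shows that $\mathcal K_t+\mathcal K_{t'}\subseteq\mathcal K_{t+t'}$.

Given $k$, define two probability measures on $\mathcal X\times\mathcal X^+$:

$$\mathsf P[\Phi]=\mathbb E\,R_y[\Phi(x,\cdot)],\qquad \mathsf Q[\Phi]=\mathbb E\,\frac{\sum_jb_jR_j[e^{k(x,\cdot)}\Phi(x,\cdot)]}{Z(x)}.$$

Both have first marginal $A=\sum_ja_jP_j$. For a function $\phi$ on $\mathcal X^+$,

$$\mathsf P[\phi\otimes\phi]=\sum_ja_j\Big((1-\omega_j)P_j[\phi]^2+\omega_jP_j[\phi]\,\phi(c_j)\Big).\tag{4}$$

The loss is convex, is unchanged by adding a constant to $k$, and satisfies $\mathcal L(0)=0$. Jensen's inequality gives $\log Z(x)\ge\log b_y+R_y[k(x,\cdot)]$, so $\mathcal L\ge-H$. If $|\Phi|\le\eta$ on $\mathcal X\times\mathcal X^+$, then Jensen's inequality and Hoeffding's lemma, applied for each anchor and batch, give

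$$0\le\mathcal L(k+\Phi)-\mathcal L(k)+(\mathsf P-\mathsf Q)[\Phi]\le\eta^2/2.\tag{5}$$

**Lemma 1.** $\mathcal L^*=\inf_{\mathcal K_\beta}\mathcal L$.

*Proof.* Let $\|F\|^2\le\beta$. Since the $P_j$ are atomless, $\mathcal X$ has a finite partition whose cells have measure at most $\delta$ under every $P_j$. Give each $c_j$ its own cell. Append one coordinate per cell, equal to $\sqrt{\beta-\|F\|^2}$ on that cell and zero elsewhere. The new map has squared norm $\beta$ everywhere. The kernel changes only within cells, and by at most $\beta$. The anchor's cell has expected $R_j$-measure at most $\delta$, so the loss changes by at most $(\beta+e^{3\beta})\delta$. Let $\delta\to0$. ∎

**Lemma 2.** *Let $k$ be the kernel of an embedding with excess loss $\Delta$. If $\Phi\in\mathcal K_1$ and $|\Phi|\le\eta$ on $\mathcal X\times\mathcal X^+$, then*

$$(\mathsf P-\mathsf Q)[\Phi]\le\tau H+\eta\sqrt{2\Delta}.$$

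*Proof.* For $t>0$, the kernel $(k+t\Phi)/(1+t\tau)$ lies in $\mathcal K_\beta$. Convexity and $\mathcal L(0)=0$ therefore give

$$\mathcal L(k+t\Phi)\ge(1+t\tau)\mathcal L^*\ge\mathcal L^*-t\tau H.$$

By (5), $(\mathsf P-\mathsf Q)[\Phi]\le\tau H+\Delta/t+t\eta^2/2$. Take the infimum over $t$. ∎

**Lemma 3.** *Let the batches be large with all $\omega_j<1$, or stratified with all $n_j\ge1$. Suppose that $k\in\mathcal K_\beta$ satisfies $(\mathsf P-\mathsf Q)[\Phi]\le(\mathsf P-\mathsf Q)[k]$ for all $\Phi\in\mathcal K_\beta$. Then $\mathcal L(k)=\mathcal L^*$. Moreover, $A$-almost everywhere on $\mathcal X$, every minimizing embedding is an affine function of the features of $k$.*

*Proof.* Optimality follows from the left inequality in (5). Let $f'$ be a minimizing embedding with kernel $k'$. The loss is constant on the segment from $k$ to $k'$. Log-sum-exp is strictly convex modulo constants, so $(k'-k)(x,\cdot)$ is almost surely constant on the batch.

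Hence $k'-k$ is, almost everywhere on $\mathcal X\times\mathcal X$, a function of its first argument. For stratified batches this uses the fact that independent variables which agree almost surely are constant. By symmetry, $k'-k$ is constant there.

If $\phi\in L^2(A)$ is orthogonal to the constants and to the features of $k$, then $\|A[\phi f']\|^2=\tau\iint\phi(x)\phi(x')k'(x,x')\,dA\,dA=0$. This proves the last claim. ∎

## B. Proof of Theorem 1

**The problem.** Let $V=\mathbb F_2^r$, $m=2^r$ and $\Gamma=V^3$. The input space is $\Gamma\times[0,1]$. The last coordinate is uniform and independent of everything else, and serves only to make the distributions atomless.

There are $3m$ head classes, uniform on the sets $\{x_i=v\}$ for $i\in\{1,2,3\}$ and $v\in V$. There are $m^2$ tail classes, uniform on the cosets of $\{(d,d,d):d\in V\}$. For each $i$, the $m$ corresponding heads share the prior mass $p=13/40$ equally. The tails share the mass $w=1/40$ equally.

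Relative to the uniform measure, heads have density $m$ on their supports and tails have density $m^2$. So the Bayes rule outputs the tail class containing $x$, and $\mathrm{Acc}^*=m^2/K=m/(m+3)$.

**The minimizer.** For a character $\xi$ of $\Gamma$, let $|\xi|$ be the number of the three factors on which it is nontrivial. Let $\hat\phi(\xi)$ denote the Fourier coefficients of $\phi$ after averaging over $[0,1]$. By (4), $\mathsf P[\phi\otimes\phi]=\sum_\xi p_\xi\hat\phi(\xi)^2$, where

$$p_\xi=1\ \text{ if }|\xi|=0,\qquad p_\xi=p\ \text{ if }|\xi|=1,\qquad p_\xi\le w\ \text{ if }|\xi|\ge2.$$

For $\alpha,\gamma\ge0$, consider the kernel

$$k(x,x')=\gamma+\alpha\sum_{i=1}^3\Big(\mathbf 1\{x_i=x_i'\}-\frac1m\Big)=\gamma+\frac\alpha m\sum_{|\xi|=1}\xi(x)\xi(x').$$

This kernel and the law of $\sum_jb_jR_j$ are invariant under translations, permutations of the three factors, and the diagonal action of $GL(V)$. Hence $\mathsf Q[\phi\otimes\phi]=\sum_\xi q_\xi\hat\phi(\xi)^2$. The trivial character has $q_\xi=1$. All characters with $|\xi|=1$ share one value $q(\alpha)$, which is continuous in $\alpha$ and has $q(0)=0$.

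For large batches, $\mathsf Q$ is a product over the three factors, and

$$q(\alpha)=\frac{e^\alpha-1}{e^\alpha+m-1},\qquad q_\xi=q(\alpha)^{|\xi|}.$$

Let $\alpha_1$ be the point where this $q$ equals $1/3$. For $0\le q\le1/3$ we have $q-q^3\le8/27<3/10=p-w$. Therefore

$$q(\alpha_1)>p,\qquad w-q_\xi<p-q(\alpha)\quad\text{for }|\xi|\ge2\text{ and }\alpha\in[0,\alpha_1].\tag{6}$$

For stratified batches, the law of large numbers shows that the $q_\xi$ converge to their large-batch values, uniformly on $[0,\alpha_1]$. So (6) also holds once all $n_j\ge n_0$, where $n_0$ does not depend on $\tau$.

Let $\alpha_0\in(0,\alpha_1)$ be the first solution of $q(\alpha)=p$. Set

$$\alpha=\min\Big\{\alpha_0,\frac{\beta}{3(1-1/m)}\Big\},\qquad\gamma=\beta-3\alpha(1-1/m),\qquad\lambda=p-q(\alpha).$$

Then $k(x,x)=\beta$, $\lambda\ge0$ and $\lambda\gamma=0$. By (6), $p_\xi-q_\xi\le\lambda$ for every $\xi$. Parseval's identity gives, for all $\Phi\in\mathcal K_\beta$,

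$$(\mathsf P-\mathsf Q)[\Phi]\le\lambda\beta=\lambda(\beta-\gamma)=(\mathsf P-\mathsf Q)[k].$$

By Lemma 3, $k$ is optimal and every minimizer has the form $f(x)=f_1(x_1)+f_2(x_2)+f_3(x_3)$ almost everywhere. The proof of that lemma also shows that all minimizers have the same pairwise distances. Since $\alpha>0$, they are injective on $\Gamma$.

**Linear probes.** For $x\in\Gamma$ and $d\ne0$, additivity gives

$$f(x)+f(x+(d,d,d))=f(x+(d,0,0))+f(x+(0,d,d)).$$

The two points on the left lie in one tail class, and the two on the right lie in another. This is the classical XOR obstruction: decision regions are disjoint and convex, so a linear probe cannot give all four points their tail labels.

We now use the density Hales–Jewett theorem [21]. It states that, for every finite alphabet and every $\eta>0$, each set of words of sufficiently large length and density at least $\eta$ contains a combinatorial line. Such a line is obtained by fixing the letters outside a nonempty set $I$ of positions and writing one common, arbitrary letter in all positions of $I$.

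View $\Gamma$ as the words of length $r$ over the alphabet $\mathbb F_2^3$. Every line contains a quadruple as above, with $d=\mathbf 1_I$. Thus, for large $r$, fewer than a fraction $\delta/2$ of the points receive their tail label. The balanced accuracy is then at most $(\delta m^2/2+m)/K$, which is at most $\delta$ for large $r$. ∎

For the variant with uniform $a$ and $b$, replace each head class by $13m$ identical copies. Then $K=40m^2$, the masses $p$ and $w$ are unchanged, and the same proof applies.

## C. Proof of Theorem 2

We may assume that $D=\log\rho>0$. Let $B$ and $B'$ be the measures $\sum_jb_jR_j$ for the two choices of $b$. The function $\ell=\log(dB/dB')$ satisfies $|\ell|\le D$. Put $c=\mathsf P[\ell(x')]$. Substitution in (1) gives, for every bounded $k$,

$$\mathcal L'\big(k+\ell(x)+\ell(x')\big)=\mathcal L(k)-c.$$

Let $\gamma^2=D/\sqrt\varepsilon$ and $s=\sqrt\tau\,(\gamma+\ell/\gamma)$. Since $\gamma^2\ge D$, we have $s^2\le4\tau\gamma^2=\theta$. The kernel of $f'$ is

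$$k'=(1-\theta)k+\gamma^2+\ell(x)+\ell(x')+\ell(x)\ell(x')/\gamma^2.$$

The last term is at most $D\sqrt\varepsilon$ in absolute value, so it changes the loss by at most $2D\sqrt\varepsilon$. By convexity, $\mathcal L((1-\theta)k)\le(1-\theta)\mathcal L(k)\le\mathcal L(k)+\theta\log K$. Therefore

$$\mathcal L'(k')+c\le\mathcal L(k)+6D\sqrt\varepsilon.$$

Exchanging the two losses and taking infima gives $\mathcal L^*-c\le\mathcal L'^*+6D\sqrt\varepsilon$. Adding the two inequalities proves the theorem. ∎

## D. Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Since $\kappa\ge1$, we may assume that $\eta:=\sqrt{\tau H}\le1$. Let $y^*$ be a Bayes classifier. Put

$$\psi(x)=e_{y^*(x)}-e_{\hat y_f(x)}\in\mathbb R^K,\qquad r_j=\frac1{\kappa Ka_j\omega_j}\le1.$$

Let $\Phi$ be the kernel of the map $F(x)=\eta\psi(x)/\sqrt2$, $F(c_j)=r_je_j$. Then $\Phi\in\mathcal K_1$, and $|\Phi|\le\eta$ on $\mathcal X\times\mathcal X^+$.

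Input–input pairs contribute a nonnegative amount to $\mathsf P[\Phi]$, by (4), and at most $\eta^2$ to $\mathsf Q[\Phi]$. Input–prototype pairs contribute to $\mathsf P[\Phi]$ the amount

$$\frac\eta{\sqrt2}\sum_jr_ja_j\omega_jP_j[\psi_j]=\frac{\eta\,\mathrm{Reg}(\hat y_f)}{\sqrt2\,\kappa}.$$

They contribute $\frac{\eta}{\sqrt2}A\big[\sum_jr_jq_j\psi_j\big]$ to $\mathsf Q[\Phi]$. This is nonpositive, because $\hat y_f(x)$ maximizes $r_jq_j(x)$. Lemma 2 now gives

$$\frac{\eta\,\mathrm{Reg}(\hat y_f)}{\sqrt2\,\kappa}-\eta^2\le\tau H+\eta\sqrt{2\Delta(f)}.$$

Dividing by $\eta$ yields (3). ∎

**Proof of Corollary 1.** By Jensen's inequality, $1/\omega_j$ is at most one plus the expected number of samples of class $j$. Hence $\kappa=K^{-1}\sum_j1/\omega_j\le1+n/K$.

To reduce the dimension we use a random projection, as in [22]. Given any embedding $f_0$ with kernel $k_0$, let $G$ be a standard Gaussian matrix with $h$ rows. Let $k_1$ be the kernel of $Gf_0/\|Gf_0\|$.

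Fix unit vectors $u,v$ with cosine $t$. The vector $S=h^{-1}(\|Gu\|^2,\|Gv\|^2,Gu\cdot Gv)$ is an average of $h$ independent, uniformly subexponential vectors with mean $(1,1,t)$. The new cosine $t'=S_3/\sqrt{S_1S_2}$ is bounded, and is a smooth function of $S$ near this mean. So $|t'-t|\le C\|S-\mathbb ES\|$, and $t'$ differs from its linear Taylor polynomial by at most $C\|S-\mathbb ES\|^2$.

The second bound gives $|\mathbb Et'-t|\le C/h$. The first, together with Bernstein's inequality and $|t'-t|\le2$, gives $\Pr(|t'-t|>z)\le Ce^{-chz^2}$. Since $\beta\ge1$, it follows that $\mathbb Ee^{\beta(t'-t)}\le e^{C\beta^2/h}$.

Concavity of the logarithm in (1) now gives $\mathbb E_G\mathcal L(k_1)\le\mathcal L(k_0)+C\beta^2/h$. Hence $\Delta(f)\le\Delta_h+C/(\tau^2h)$. Substituting this and the value of $\tau$ in (3) proves the corollary. ∎

## E. Proof of Theorem 4

We give each tail class two signals. The first is diffuse and nearly useless for classification, but it competes for the norm of the prototype. The second is a weak XOR signal that decides the Bayes label. We show that the minimizer gives the second signal no linear feature.

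Constants depend only on $\omega$, and $\varepsilon_0$ is taken small enough in terms of them. Since $K^{-1/10}\le\varepsilon_0$, this also makes $K$ large. Put

$$m=K/6,\qquad w=\frac1{2\rho+1},\qquad s=\lceil64/\varepsilon^2\rceil.$$

Then $\varepsilon\le3\varepsilon_0w$ and $s\le65/\varepsilon^2\le65K^{1/5}$.

**The problem.** An input consists of an element $v\in[m]$, an $s$-subset $S\subseteq[m]\setminus\{v\}$, and two signs $z_1,z_2$. Put $z_3=z_1z_2$. As in Sec. B, there is also an independent uniform coordinate, which we suppress until Step 5.

Let $U$ be the uniform measure on inputs. Classes are triples $(g,i,\sigma)\in[m]\times\{1,2,3\}\times\{\pm1\}$, with densities

$$p_{g,i,\sigma}=\frac m4\mathbf 1\{v=g\}\Big(1+\frac{\sigma z_i}2\Big)+\frac34\qquad(i=1,2),$$

$$p_{g,3,\sigma}=\frac m2\mathbf 1\{v=g\}(1+\sigma\mu z_3)+\frac m{2s}\mathbf 1\{g\in S\}.$$

The tails ($i=3$) share the prior mass $w$ equally, and the heads share the rest equally. The imbalance factor is therefore $\rho$. For each $i$ the densities average to 1, so $A=U$ and

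$$B:=\sum_jb_jR_j=(1-\omega)U+\frac\omega K\sum_j\delta_{c_j}.$$

Steps 1–4 hold uniformly in $\mu\in[0,1]$. We choose $\mu$ in Step 5.

**Step 1: a restricted minimizer.** Let $W$ be the space of functions on $\mathcal X^+$ whose restriction to inputs has the form $u_0+z_1u_1+z_2u_2$, with each $u_i$ a function of $(v,S)$. Minimize $\mathcal L$ over the kernels in $\mathcal K_\beta$ with features in $W$. This is a compact finite-dimensional convex problem, and the zero kernel satisfies the constraints $k(x,x)\le\beta$ strictly.

So a minimizer $k$ has Lagrange multipliers $\lambda_x\ge0$, indexed by $x\in\mathcal X^+$, which vanish unless $k(x,x)=\beta$. With $\Lambda=\sum_x\lambda_x$, they satisfy

$$D(\phi):=\sum_x\lambda_x\phi(x)^2-(\mathsf P-\mathsf Q)[\phi\otimes\phi]\ge0\quad(\phi\in W),\qquad(\mathsf P-\mathsf Q)[k]=\beta\Lambda.\tag{7}$$

The problem is invariant under permutations of $[m]$, sign changes of $z_1$ and $z_2$, and the exchange of $z_1$ with $z_2$, each acting also on the classes. By averaging, we may take $k$ and the multipliers to be invariant. The group is transitive on inputs and on tail prototypes. Thus $Z$ is constant, and the multipliers are constant on each of these two sets. Let $\lambda$ be their sum over inputs and $\nu$ their sum over tail prototypes.

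**Step 2: $\Lambda\le Cw\varepsilon$.** We compare $k$ with a kernel of small norm that fits the heads. Write $\mathsf P=(1-w)\mathsf P^h+w\mathsf P^t$ according to whether the anchor class is a head or a tail. Put $\zeta_i=z_iz_i'$. The density of $\mathsf P^h$ with respect to $U\otimes B$ is $\frac32p_j(x)$ at a head prototype $c_j$, is zero at tail prototypes, and on pairs of inputs is

$$\frac{15}{16}+\frac m{16}\mathbf 1\{v=v'\}\Big(1+\frac{\zeta_1+\zeta_2}8\Big).$$

Define $\alpha_0,\alpha_1$ by $\tanh\alpha_1=\frac m{8(m+15)}$ and $e^{\alpha_0}\cosh^2\alpha_1=1+\frac m{15}$. Then $\alpha_1\asymp1$ and $\alpha_0\asymp\log K$. On pairs of inputs, set

$$k^h(x,x')=\mathbf 1\{v=v'\}\big(\alpha_0+\alpha_1(\zeta_1+\zeta_2)\big).$$

Set $k^h(x,c_j)=\log(\frac85p_j(x))$ for heads, and $k^h(x,c_j)=-\log K$ for tails.

The function $k^h+\log K$ extends to a kernel in $\mathcal K_{C\log K}$ with features in $W$. To see this, use the input features

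$$\big(\sqrt{\log K},\ \sqrt{\alpha_0}\,e_v,\ \sqrt{\alpha_1}\,z_1e_v,\ \sqrt{\alpha_1}\,z_2e_v\big).$$

Each function $k^h(\cdot,c_j)+\log K$ is a combination of $1$, $\mathbf 1\{v=g\}$ and $z_i\mathbf 1\{v=g\}$, with coefficients $O(\log K)$, $O(\log K)$ and $O(1)$. It is therefore realized by a prototype of squared norm $O(\log K)$.

Let $\mathsf Q^h$ have density zero at tail prototypes and $\frac{15}{16}e^{k^h}$ elsewhere. By the choice of $\alpha_0$ and $\alpha_1$, the difference $\mathsf Q^h-\mathsf P^h$ is supported on pairs of inputs, where its density is a multiple of $\mathbf 1\{v=v'\}\zeta_3$. So $\mathsf Q^h$ is a probability measure with first marginal $U$, and it agrees with $\mathsf P^h$ on all kernels with features in $W$.

Put $I=\mathrm{KL}(\mathsf Q^h\|U\otimes B)=\mathsf P^h[k^h]-\log\frac{16}{15}$. The normalizer of $k^h$ is $\frac{16}{15}+\frac\omega{3K}$, and $|k^h|\le C\log K$. Since $1/K\le w$,

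$$\mathcal L(k^h)\le-(1-w)I+Cw\log K.$$

Next let $\mathsf Q'=(1-w)\mathsf Q^h+w\mathsf P^t$, so that $\mathsf Q'[k]=\mathsf P[k]$. The density of $\mathsf P^t$ is at most $K$. The Gibbs variational inequality and convexity of relative entropy give

$$\mathcal L(k)\ge-\mathrm{KL}(\mathsf Q'\|U\otimes B)\ge-(1-w)I-w\log K.$$

On the other hand, (5) and (7) give $\mathcal L(k^h)-\mathcal L(k)\ge\Lambda(\beta-C\log K)\ge\Lambda\beta/2$. Together these bounds prove that $\Lambda\le Cw\varepsilon$.

**Step 3: $\lambda,\nu\ge c_1w\varepsilon$.** We need two estimates on $\mathsf Q$.

First, the map $(z_1,z_2)\mapsto(-z_1,-z_2)$ fixes every tail prototype. The function $k(x,c_{g,3,\sigma})$ is thus both even and affine in $(z_1,z_2)$, so it does not depend on the signs. Fix $\sigma$. By invariance, this function takes one value $k_{\rm in}$ when $g\in S$ and one value $k_{\rm out}$ when $g\notin S\cup\{v\}$.

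The $m$ prototype vectors with this $\sigma$ are equidistant, at distance at most $2\sqrt\beta$. The sums over two disjoint $s$-sets of them therefore differ by a vector of norm at most $2\sqrt{s\beta}$. Take these sets to be $S$ and a set outside $S\cup\{v\}$, and pair the difference with the feature vector of $x$. This gives

$$k_{\rm in}-k_{\rm out}\le2\beta/\sqrt s\le\tfrac14\log K.$$

Consequently,

$$\mathsf Q(x'\text{ is a tail prototype with }g\in S)\le\frac{sK^{1/4}}{m-s-1}\le\frac{\omega w}4.\tag{8}$$

Second, let $N=|S\cap S'|$ on pairs of inputs, and let $N=0$ otherwise. Under $U\otimes B$,

$$\mathbb E\,K^{N/2}\le\sum_l\binom sl\Big(\frac{s\sqrt K}m\Big)^l\le\exp\big(s^2\sqrt K/m\big)\le e.$$

Also $\mathrm{KL}(\mathsf Q\|U\otimes B)=-\mathcal L(k)-\beta\Lambda\le\log K$. The Gibbs inequality gives $\frac12\mathsf Q[N]\log K\le\log K+1$, and so

$$\mathsf Q[N]\le3.\tag{9}$$

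Now fix $t,t'\ge0$. Let $\phi_g\in W$ equal $t\,\mathbf 1\{g\in S\}/\sqrt s$ on inputs, $t'$ on the two prototypes $c_{g,3,\pm}$, and zero on the other prototypes. By (4), $\sum_g\mathsf P[\phi_g\otimes\phi_g]\ge\omega wtt'/(2\sqrt s)$. Summing $D(\phi_g)\ge0$ over $g$ and using (8) and (9), we obtain

$$\frac{\omega w}{4\sqrt s}\,tt'\le\Big(\lambda+\frac3s\Big)t^2+\nu t'^2.$$

Since $t,t'$ are arbitrary, $(\lambda+3/s)\nu\ge\omega^2w^2/(64s)\ge c(w\varepsilon)^2$. Step 2 gives $\lambda,\nu\le Cw\varepsilon$, and we have $3/s\le\varepsilon_0w\varepsilon$. Hence $\lambda,\nu\ge c_1w\varepsilon$ for some $c_1\in(0,1]$.

**Step 4: an XOR feature is repelled.** By invariance, on pairs of inputs $k=k_0+k_1(\zeta_1+\zeta_2)$, where $k_0$ and $k_1$ are positive semidefinite kernels of $(v,S)$.

Apply (7) to the functions $z_1\mathbf 1\{v=g\}$, extended by zero on prototypes, and sum over $g$. Classes with $i=1$ have total mass at least $1/3$, so

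$$\mathsf Q[\mathbf 1\{v=v'\}\zeta_1]\ge\frac{1-\omega}{192}-\lambda\ge\frac{1-\omega}{384}.$$

Under $\mathsf Q$, given $(v,S,v',S')$, the signs $\zeta_1$ and $\zeta_2$ are independent with common mean $\tanh k_1$. The Cauchy–Schwarz inequality therefore gives

$$t_0:=\mathsf Q[\mathbf 1\{v=v'\}\zeta_3]\ge c_2:=\Big(\frac{1-\omega}{384}\Big)^2.$$

Let $T$ be the integral operator on functions of $(v,S)$ with kernel $(1-\omega)Z^{-1}e^{k_0}\sinh^2k_1$. All norms and inner products below refer to uniform probability measures. The input–input part of $\mathsf Q[z_3u\otimes z_3u]$ is $\langle u,Tu\rangle$. The operator $T$ is positive semidefinite by the Schur product theorem. Its kernel is nonnegative and permutation invariant, so constants are eigenfunctions, with eigenvalue in $[t_0,1]$.

Let $u$ have mean zero, and put $\bar u=\mathbb E[u\mid v]$ and $u^\perp=u-\bar u$. By invariance,

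$$T\bar u=t_0\bar u(v)+t_1\operatorname*{avg}_{g\in S}\bar u(g)+t_2\operatorname*{avg}_{g\notin S\cup\{v\}}\bar u(g),$$

where $t_1,t_2\ge0$ and $t_1+t_2\le1$. Each average runs over a uniformly random set of at least $s$ elements, so it has norm at most $\|\bar u\|/\sqrt s$. Using $\langle u^\perp,Tu^\perp\rangle\ge0$, we get

$$\begin{aligned}\lambda\|u\|^2+\langle u,Tu\rangle&\ge\Big(t_0-\frac1{\sqrt s}\Big)\|\bar u\|^2-\frac{2\|\bar u\|\|u^\perp\|}{\sqrt s}+\lambda\|u^\perp\|^2\\&\ge\Big(t_0-\frac1{\sqrt s}-\frac1{s\lambda}\Big)\|\bar u\|^2.\end{aligned}$$

By Step 3, $1/(s\lambda)\le C\varepsilon_0$. Since constants are eigenfunctions with eigenvalue at least $c_2$, it follows that for every $u$, of any mean,

$$\lambda\|u\|^2+\langle u,Tu\rangle\ge\tfrac12c_2\|\bar u\|^2.\tag{10}$$

**Step 5: global optimality.** Choose $\mu^2=c_1c_2\varepsilon/w$, which is at most 1. We claim that $D(\phi)\ge0$ for every function $\phi$ on $\mathcal X^+$.

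The form $D$ is invariant under the two sign changes. It therefore splits over the components of $\phi$ that transform like $1$, $z_1$, $z_2$ and $z_3$. The first three components lie in $W$, where (7) applies. The last has the form $\phi(x)=z_3u(v,S)$ and $\phi(c_{g,3,\sigma})=\sigma r(g)$, and it vanishes on head prototypes.

For such a $\phi$, the class means are $\sigma\mu\bar u(g)/2$ for tails and zero for heads. The input–prototype part of $\mathsf Q[\phi\otimes\phi]$ vanishes, because $k(x,c_{g,3,\sigma})$ does not depend on the signs. By (4), (10) and Step 3,

$$D(\phi)\ge\Big(\frac{c_2}2-\frac{w\mu^2}4\Big)\|\bar u\|^2-\frac{w\mu}2\|\bar u\|\|r\|+c_1w\varepsilon\|r\|^2.$$

The first coefficient is at least $c_2/4$, and $(w\mu/2)^2=c_1c_2w\varepsilon/4$. The discriminant is therefore negative, which proves the claim.

Now restore the uniform coordinate. Averaging a feature over it leaves $(\mathsf P-\mathsf Q)[\phi\otimes\phi]$ unchanged and preserves the bound $\|F\|^2\le\beta$. Thus $(\mathsf P-\mathsf Q)[\Phi]\le\beta\Lambda=(\mathsf P-\mathsf Q)[k]$ for all $\Phi\in\mathcal K_\beta$, and Lemma 3 shows that $k$ is optimal.

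Since $\lambda>0$, all inputs have squared norm $\beta$. The prototypes can be padded to this norm in a new direction without changing the loss. So $\mathcal L^*$ is attained by an embedding. By Lemma 3, every minimizer is almost everywhere a function of $(v,S,z_1,z_2)$ that is affine in $(z_1,z_2)$.

**Step 6: the regret.** The Bayes label is $(v,3,z_3)$, which has density $m(1+\mu)/2$. Every other class has density at most $m/2$. For fixed $(v,S)$, every minimizer satisfies

$$f(+,+)+f(-,-)=f(+,-)+f(-,+).$$

So a linear probe misses the Bayes label on at least one of the four sign patterns. Its regret is at least

$$\frac1K\cdot\frac14\cdot\frac{m\mu}2=\frac\mu{48}\ge c\sqrt{\rho\,\varepsilon}.\qquad∎$$
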